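# ON STRONGLY POLYNOMIAL SOLUTION, IN THE REAL NUMBER MODEL, OF THE LINEAR COMPLEMENTARITY PROBLEM WITH AN $\ell_p$-CONTRACTIVE CAYLEY TRANSFORM, $p\neq2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modulus algorithms solve a *linear complementarity problem* (*LCP*) of order $n$ when the scaled Cayley transform $D$ of its matrix has absolute norm $c<1$, but their operation bounds grow without limit as $c\to1$. We prove that for every fixed $p\in[1,\infty]$, $p\ne2$, the condition $\|D\|_p<1$, for a given scaling, suffices to compute the exact solution in $O(n^{10}\log^2n)$ operations, independently of $c$ and of all other data. The operations are real arithmetic, comparisons, $\exp$, and $\ln$. The same bound holds for strictly $\ell_p$-accretive matrices, $1<p<\infty$, $p\neq 2$. The excluded case $p=2$ contains linear programming. The proof shows that contractivity for two different exponents forces a central path to stay close, in logarithmic coordinates, to a polygon with $O(n^2)$ sides.

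**Key words.** LCP, modulus algorithm, scaled Cayley transform, absolute norms, accretive matrices, central path, strongly polynomial algorithms

**AMS subject classifications.** 90C33, 90C51, 65F10

## 1. Introduction and preliminaries.

Quadratic programs, obstacle problems, and many equilibrium models lead to the following problem (see [6]).

*Linear complementarity problem (LCP):* Given $A\in\mathbb R^{n,n}$ and $q\in\mathbb R^n$, find $x\in\mathbb R^n$ such that

$$r:=Ax+q\ge0,\qquad x\ge0,\qquad r^Tx=0.\tag{1.1}$$

If $I+A$ is nonsingular, the substitution $x=|z|+z$, $r=|z|-z$ turns (1.1) into

$$z=D|z|+b,\qquad D:=(I+A)^{-1}(I-A),\quad b:=-(I+A)^{-1}q.\tag{1.2}$$

We use the following terminology. $D$ is the *Cayley transform* of $A$. Rescaling $x$ and $r$ replaces $A$ by $\Omega_1A\Omega_2$, with $\Omega_1,\Omega_2$ positive diagonal, and the Cayley transform of this matrix is a *scaled Cayley transform* of $A$. For $1<p<\infty$, $A$ is *strictly $\ell_p$-accretive* iff

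$$\sum_{i=1}^n\operatorname{sgn}(z_i)|z_i|^{p-1}(Az)_i>0\qquad\forall\,z\neq0.\tag{1.3}$$

For $p=2$ this says that $A$ is *real positive definite*; symmetry is not required. The analogues for $p=1$ and $p=\infty$ are strict diagonal dominance, with positive diagonal, by columns and by rows. An *operation* is an exact arithmetic operation or comparison of real numbers, or an evaluation of $\exp$ or $\ln$. Products and quotients of vectors are componentwise, $\mathbf 1$ is the vector of ones, and $n\ge2$.

If $c:=\|D\|<1$ in an absolute norm, such as an $\ell_p$-norm, then (1.2) has a unique solution $z^*$. The modulus algorithm of van Bokhoven [20], its block version by Kappel and Watson [13], and the scaled extrapolated version of Hadjidimos, Lapidakis, and Tzoumas [11] compute $z^*$ exactly. They iterate (1.2) until a sign of $z^*$ is certain, eliminate that unknown, and repeat. The number of iterations prescribed per cycle is of order $(1-c)^{-1}\ln(1-c)^{-1}$ as $c\to1$ [11, (2.7)]. Scaling and extrapolation are meant to reduce $c$, but they cannot keep it away from 1 (see Example 2). We ask whether the hypothesis $c<1$ alone allows a bound polynomial in $n$.

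Such bounds are known when a pivoting method applies, as for $H_+$-matrices and related classes; see Pang and Chandrasekaran [16] and Adler, Cottle, and Pang [1]. For (1.2), Radons [17] gave a direct method for $\|D\|_\infty<1/2$, and Griewank et al. [10] proved finite termination of Newton's method for $\|D\|_p<1/3$. Recently Chen and Xia [5] obtained a linear pivot bound for a class of Cayley contractions. Interior point methods [14], [9], [15] cover much larger classes, but their bounds depend on the length of the data. We know of no earlier bound in terms of a polynomial in $n$ that holds for all $c<1$ when $1<p<\infty$.

In this work we obtain the bound $O(n^{10}\log^2n)$, with a constant depending only on $p\ne2$, in three cases:

(i) $\|D\|_p<1$, where $1\le p\le\infty$ (Theorem 3.2).

(ii) $A$ is real positive definite, and some scaled Cayley transform of $A$ has $\ell_p$-norm at most 1, where $1<p<\infty$. Neither $p$ nor the scaling has to be known (Theorem 3.3).

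(iii) $A$ is strictly $\ell_p$-accretive, where $1<p<\infty$ (Theorem 3.4).

A polynomial bound for $p=2$ would carry over to linear programming (Example 3), for which the question is Smale's ninth problem [18].

The method belongs to the line of work on bounds independent of the data that goes back to Tardos [19]. Crossing the nearly straight parts of a central path in single steps is an idea of Vavasis and Ye [21]. Allamigeon et al. [3] bounded the work of such a method by the number of pieces needed to approximate the path, and Dadush et al. [7] used this to treat generalized flows. The logarithmic picture of the path is taken from [2], where exponentially many pieces are shown to occur in linear programming. What is new here is that a second exponent limits the number of pieces.

In section 2, we prove this structural result. In section 3, we present the algorithm and count its operations. Section 4 gives examples of what is and is not covered, and section 5 contains some final remarks.

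## 2. Central paths of a contraction.

**2.1. Introduction.** Put $y=(x,r)\in\mathbb R^{2n}$, so that $x_j=y_j$ and $r_j=y_{n+j}$ form the $j$th *pair*. We call $y\geq0$ *feasible* iff

$$Ky=d,\qquad K:=[\,I-D,\ -(I+D)\,],\quad d:=2b,\tag{2.1}$$

that is, $x-r=D(x+r)+d$. The matrix $K$ has rank $n$. The point $y^*=(|z^*|+z^*,|z^*|-z^*)$ is the only feasible point with $xr=0$.

From Lemma 2.2 to the end of this section, $d$ is arbitrary and we assume the following.

**(H)** *The exponents $p,\tilde p\in(1,\infty)$ are distinct, $\|D\|_p<1$, and there are $w_i>0$ such that $\sum w_i|(Dz)_i|^{\tilde p}\le\sum w_i|z_i|^{\tilde p}$ for all $z$.*

Constants, including those in $O(\cdot)$, depend only on $p$ and $\tilde p$. In particular they do not depend on $w$. For $p\ne2$ the second exponent comes for free, by the following finite-dimensional relative of a theorem of Johnson and Jones [12].

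LEMMA 2.1. *If $1<p<\infty$, $p\neq2$, and $\|D\|_p<1$, then* (H) *holds with $\tilde p=2$.*

*Proof.* As $X$ ranges over the symmetric positive semidefinite matrices of trace 1, the diagonals of $X-DXD^T$ form a compact convex set in $\mathbb R^n$. Suppose that one of them is nonpositive, and let $g$ be a centered Gaussian vector with covariance $X$. Then each $(Dg)_i$ has at least the variance of $g_i$. Hence $\mathbb E\|Dg\|_p^p\ge\mathbb E\|g\|_p^p>0$, a contradiction.

Separating the set from the nonpositive orthant gives $w\ge0$ with $\sum w_iz_i^2>\sum w_i(Dz)_i^2$ for all $z\ne0$. Taking coordinate vectors for $z$ shows that $w>0$. ∎

Let $S$ be the closed interval with endpoints $p$ and $\tilde p$. Put $P:=\max S$ and $\Lambda:=\max_{s\in S}\max\{s-1,1/(s-1)\}$. For $s\in S$ and scalars $x,r\geq0$, define

$$\chi_s(x,r):=xr(x+r)^{s-2},\qquad \chi_s(0,0):=0 .$$

This function is continuous and homogeneous of degree $s$. For $x,r>0$ its logarithmic derivatives satisfy

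$$\mu:=\frac{\partial\ln\chi_s}{\partial\ln x}=1+\frac{(s-2)x}{x+r},\quad \nu:=\frac{\partial\ln\chi_s}{\partial\ln r}=s-\mu,\qquad \mu,\nu\in[1/\Lambda,\Lambda].\tag{2.2}$$

So $\chi_s$ is monotone in both arguments. We also note that

$$\begin{aligned}\ln\max\{x,r\}&=\ln(x+r)+O(1),\\ \ln\min\{x,r\}&=\ln\chi_s(x,r)-(s-1)\ln(x+r)+O(1).\end{aligned}\tag{2.3}$$

Write $w_i=u_i^{\tilde p-p}$. The norm $(\sum u_i^{s-p}|z_i|^s)^{1/s}$ is the $L_s$-norm of $uz$ for the measure with masses $u_i^{-p}$. By the Riesz–Thorin theorem [4], a linear map that is nonexpansive on $L_p$ and $L_{\tilde p}$ of one measure is nonexpansive on $L_s$ for all $s\in S$. (For a real matrix these operator norms are the same over $\mathbb R$ and $\mathbb C$.) Thus $D$ is nonexpansive in all these norms.

If $(a,a')\in\ker K$, then $a-a'=D(a+a')$, and therefore

$$\sum u_i^{s-p}\big(|a_i+a_i'|^s-|a_i-a_i'|^s\big)\ge0 .$$

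Each bracket has the sign of $a_ia_i'$. Its modulus is within constant factors of $\chi_s(|a_i|,|a'_i|)$, because $2m\le(1+m)^s-(1-m)^s\le s2^sm$ for $0\le m\le1$. Consequently, for all $s\in S$ and $(a,a')\in\ker K$,

$$\sum_{a_ia_i'<0}u_i^{s-p}\chi_s(|a_i|,|a_i'|)\le C\sum_{a_ia_i'>0}u_i^{s-p}\chi_s(|a_i|,|a_i'|).\tag{2.4}$$

**2.2. The paths and their linearization.** For $y\ge0$ let $v_i^{(s)}(y):=u_i^{s-p}\chi_s(x_i,r_i)$. A *relative direction* at $y>0$ is a vector $\zeta=(\xi,\eta)$ with $y\zeta\in\ker K$. For the fixed exponent $s=p$, the next two lemmas use only $\|D\|_p<1$, and one may take $S=\{p\}$.

LEMMA 2.2. *Let $y>0$ and $\mu_i,\nu_i\in[1/\Lambda,\Lambda]$, $i=1(1)n$. For every $f\in\mathbb R^n$ there is exactly one relative direction with $\mu\xi+\nu\eta=f$. For each $s\in S$, with $v_i=v_i^{(s)}(y)$, it satisfies*

$$\max\{|\xi_j|,|\eta_j|\}\le C\sum_{i=1}^n(v_i/v_j)^{1/s}|f_i|,\qquad j=1(1)n.\tag{2.5}$$

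*Proof.* Take any relative direction and let $f=\mu\xi+\nu\eta$. If $\xi_j\eta_j\ge0$, then $|\xi_j|,|\eta_j|\le\Lambda|f_j|$. This proves (2.5) for such $j$, and shows that the right side of (2.4) for $y\zeta$ is $O(\sum v_i|f_i|^s)$.

If $\xi_j\eta_j<0$, let $m=\min\{|\xi_j|,|\eta_j|\}$. The left side of (2.4) is at least $v_jm^s$, so $m=O(\sum(v_i/v_j)^{1/s}|f_i|)$. Since $\max\{|\xi_j|,|\eta_j|\}\le\Lambda^2m+\Lambda|f_j|$, (2.5) follows.

In particular, $\zeta\mapsto f$ is an injective linear map between spaces of dimension $n$, so it is bijective. ∎

LEMMA 2.3. (i) *For $g\in\mathbb R^n$ and $s\in S$ there is exactly one feasible point with $v_i^{(s)}=e^{g_i}$ for all $i$. It depends smoothly on $(g,s)$. For $g=t\mathbf 1$ we denote it by $y(t,s)$.*

(ii) *There is $L\ge1$, with $\ln L=O(\log n)$, such that $y'\le L\,y(t,s)$ for every feasible $y'$ with $\max_iv_i^{(s)}(y')\le e^t$.*

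(iii) *$y(t,s)\to y^*$ as $t\to-\infty$.*

*Proof.* (i) A level curve of $\chi_s$ is the graph of a decreasing bijection of $(0,\infty)$. Along the $i$th curve, therefore, $x_i-r_i$ runs through $\mathbb R$ and $x_i+r_i=\varphi_i(x_i-r_i)$, where $\varphi_i$ is 1-Lipschitz. Feasibility says that $x-r$ is a fixed point of $a\mapsto D\varphi(a)+d$, which is an $\ell_p$-contraction. Smoothness follows from Lemma 2.2 and the implicit function theorem.

(ii) Apply (2.4) to $y-y'$, where $y=y(t,s)$. If the two differences in a pair have the same sign, their moduli are bounded by $(x_i,r_i)$ or by $(x_i',r_i')$. So the right side is at most $Cne^t$.

Suppose that $x_i'=\lambda x_i$ with $\lambda>2^{\Lambda^2}$. By (2.2), $r_i'<r_i/2$. Hence $i$ contributes at least $(\lambda-1)^{1/\Lambda}2^{-\Lambda}e^t$ to the left side, and $\ln\lambda=O(\log n)$. The same argument applies to $r_i'$.

(iii) By (ii) the path is bounded as $t\to-\infty$. Every limit point is feasible and satisfies $xr=0$. ∎

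Define the *level* of the $i$th pair of $y(t,s)$ by

$$h_i(t,s):=\ln\big(u_i(x_i+r_i)\big).$$

Along any smooth curve in the $(t,s)$-plane, the derivative $(\xi,\eta)$ of $\ln y$ is a relative direction. With the coefficients (2.2) it satisfies

$$\mu_i\xi_i+\nu_i\eta_i=\dot t-h_i\dot s,\tag{2.6}$$

and $\dot h_i$ is a convex combination of $\xi_i$ and $\eta_i$.

We now use the two exponents. At $y(t,s)$ we have $\ln v_i^{(s')}=t+(s'-s)h_i$ for every $s'\in S$. Let $\sigma:=|s-p|\le|\tilde p-p|/2$. The exponents $p$ and $\tilde p$ lie on opposite sides of $s$. So for any $i$ and $j$, one of the choices $s'\in\{p,\tilde p\}$ gives

$$\big(v_i^{(s')}/v_j^{(s')}\big)^{1/s'}\le e^{-\sigma|h_i-h_j|/P}.$$

Apply (2.5) to each coordinate of $f$ separately, with the better exponent, and add. Every relative direction at $y(t,s)$ then satisfies

$$\max\{|\xi_j|,|\eta_j|\}\le C_0\sum_{i=1}^ne^{-\sigma|h_i-h_j|/P}\,|\mu_i\xi_i+\nu_i\eta_i|.\tag{2.7}$$

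Thus, for $s\ne p$, pairs at distant levels hardly influence each other.

**2.3. The path for an intermediate exponent.** Let

$$\sigma_0:=\min\{1/(4C_0n),\ |\tilde p-p|/2\},$$

and let $s_0\in S$ satisfy $|s_0-p|=\sigma_0$.

THEOREM 2.1. *For each $j$, the real line is covered by at most $4n+1$ intervals, on each of which $h_j(\cdot,s_0)$ is within $O(n\log n)$ of an affine function of slope $0$, $1/s_0$, or $1/(s_0-1)$.*

*Proof.* Write $s=s_0$, $H(t)=h_j(t,s)$, and $\theta=\min\{\sigma_0/P,1/\Lambda\}$, so that $1/\theta=O(n)$. Let $\rho_i:=x_i^*/x_i+r_i^*/r_i$. At most one of the two terms is nonzero, so $\rho_i\le L$ by Lemma 2.3(ii).

We compare two relative directions at $y=y(t,s)$: the derivative of $\ln y$ with respect to $t$, and $(\mathbf 1-y^*/y)/s$. The expression $\mu_i\xi_i+\nu_i\eta_i$ equals 1 for the first. For the second it lies in $[1-\rho_i,1]$, since $\mu_i+\nu_i=s$. Applying (2.7) to their difference gives

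$$|H'(t)-1/s|\le(C_0+1)\sum_i\rho_i\,e^{-\theta|h_i-H|}.\tag{2.8}$$

Only indices with $z_i^*\neq0$ contribute. For such an index, $\rho_i$ is $2|z_i^*|$ divided by the larger or the smaller member of the $i$th pair. By (2.3) there are two affine functions of $t$, namely $\ell_i$ of slope 0 and $\tilde\ell_i$ of slope $1/(s-1)$, such that at every $t$

$$\ln\rho_i=\ell_i(t)-h_i+O(1)\qquad\text{or}\qquad\ln\rho_i=(s-1)\big(h_i-\tilde\ell_i(t)\big)+O(1).$$

Let $\mathcal L$ be the family of these at most $2n$ functions. Since $\rho_i\le L$, we have $\rho_i\le L^2e^{-|\ln\rho_i|}$. The triangle inequality now turns (2.8) into an inequality for $H$ alone:

$$|H'(t)-1/s|\le CL^2\sum_{\ell\in\mathcal L}e^{-\theta|H(t)-\ell(t)|}.\tag{2.9}$$

Put $\gamma:=\min\{1/s,\ 1/(s-1)-1/s\}$, and choose $\Delta=O(n\log n)$ with $CL^2e^{-\theta\Delta}\le\gamma/(4n)$. For $\ell\in\mathcal L$, let $I_\ell$ be the convex hull of $\{t:|H(t)-\ell(t)|\le\Delta\}$. It may be empty or unbounded.

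By Lemma 2.3(ii), neither $x_j+r_j$ nor $\min\{x_j,r_j\}$ can decrease by a factor greater than $L$ as $t$ increases. By (2.3), neither $H(t)$ nor $t/(s-1)-H(t)$ can decrease by more than $O(\log n)$. It follows that $|H-\ell|\le\Delta+O(\log n)$ on all of $I_\ell$.

The complement of the union of the $I_\ell$ consists of at most $2n+1$ intervals. On each of them, (2.9) gives

$$|H'-1/s|\le\frac{\gamma}{4n}\sum_{\ell\in\mathcal L}e^{-\theta(|H-\ell|-\Delta)}\le\frac\gamma2 .$$

On such an interval each $H-\ell$ therefore keeps its sign and is monotone with speed at least $\gamma/2$. So each exponential has integral at most $2/(\gamma\theta)$, and $\int|H'-1/s|\,dt\le1/\theta=O(n)$. ∎

**2.4. The path for the given exponent.** The path of Theorem 2.1 depends on the unknown weights. The path available to an algorithm is $y(t):=y(t,p)$, defined by $\chi_p(x_i,r_i)=e^t$, and for it (2.7) gives no decay. The next lemma transfers the result.

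LEMMA 2.4. *Fix $t$ and $j$, and let $h^\circ=h_j(t,p)$. Then*

$$\big|h_j\big(t+(s_0-p)h^\circ,\,s_0\big)-h^\circ\big|\le8C_0Pn.$$

*Proof.* Put $N=C_0n$ and $R=8NP$, and recall that $N\sigma_0\le1/4$. Let $s$ move from $p$ to $s_0$, with parameter $\sigma=|s-p|$, and set

$$k_i(\sigma):=h_i\big(t+(s-p)h^\circ,s\big)-h^\circ.$$

Then $k_j(0)=0$, and the right side of (2.6) is $\pm k_i$. From (2.7) and $|k_i|\le|k_l|+|k_i-k_l|$ we obtain, for every $l$ and $\sigma>0$,

$$|k_l'|\le N|k_l|+C_0\sum_i|k_i-k_l|\,e^{-\sigma|k_i-k_l|/P}\le N\big(|k_l|+P/\sigma\big).\tag{2.10}$$

Suppose that $|k_j|$ first reaches $R$ at some $\sigma_1\le\sigma_0$. The functions $g_i:=|k_i-k_j|$ are Lipschitz. By (2.10), $|g_i'|\le N(g_i+2R+2P/\sigma)$ almost everywhere on $(0,\sigma_1)$. Hence $(\sigma g_i)'\ge g_i/2-6NP$, and

$$\int_0^{\sigma_1}g_i\,e^{-\sigma g_i/P}\,d\sigma\le2\int_0^{\sigma_1}(\sigma g_i)'e^{-\sigma g_i/P}\,d\sigma+12NP\sigma_0\le2P+3P.$$

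Integrating the first inequality of (2.10) for $l=j$ yields $|k_j(\sigma_1)|\le R/4+5NP<R$, a contradiction. ∎

THEOREM 2.2. *Under* (H), *for every $d$, the real line can be divided into $O(n^2)$ intervals, on each of which*

$$|\ln y_k(t)-\alpha_kt-\beta_k|\le E=O(n\log n),\qquad k=1(1)2n,\tag{2.11}$$

*with constants $\alpha_k\in\{0,\frac1p,\frac1{p-1},1\}$ and $\beta_k\in\mathbb R$. Moreover, $(p-1)\alpha_k+\alpha_l=1$ whenever $y_k,y_l$ form a pair and $y_k(t)\ge y_l(t)$ at some point of the interval.*

*Proof.* Fix $j$ and write $h(t)=h_j(t,p)$. By (2.6) and (2.7), $|h'|\le C_0n$, so the map $t\mapsto t+(s_0-p)h(t)$ is increasing. The preimages of the intervals of Theorem 2.1 are thus intervals covering $\mathbb R$. On each of them, Lemma 2.4 gives

$$h=a\big(t+(s_0-p)h\big)+\text{const}+O(n\log n),\qquad a\in\{0,\tfrac1{s_0},\tfrac1{s_0-1}\}.$$

Solving for $h$, we find that it is within $O(n\log n)$ of an affine function of slope $0$, $1/p$, or $1/(p-1)$, respectively.

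By (2.3), the logarithms of the larger and the smaller member of the pair are then within $E_0=O(n\log n)$ of affine functions $\ell^+$ and $\ell^-$. Their slopes are $(0,1)$, $(\frac1p,\frac1p)$, or $(\frac1{p-1},0)$.

Split the interval according to whether $\ell^+-\ell^->2E_0$. Where this holds, $x_j\ne r_j$, so the same member is the larger throughout and the assertions follow. On the remaining part, $\ln(x_j/r_j)=O(n\log n)$. There both logarithms equal $t/p+O(n\log n)$, and we take both slopes to be $1/p$.

This gives $O(n)$ intervals for each $j$. Cutting the line at all their endpoints proves the theorem. ∎

## 3. The extrapolated path algorithm.

**3.1. Introduction.** Let $1<p<\infty$ and $\|D\|_p<1$. The constants in sections 3.1 and 3.2 depend only on $p$. For any $y>0$, feasible or not, put

$$\operatorname{dist}(y,t):=\|\ln y-\ln y(t)\|_\infty.$$

A *Newton step* replaces $y$ by $y(\mathbf 1+\zeta)$, where $\zeta=(\xi,\eta)$ solves

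$$K\big(y(\mathbf 1+\zeta)\big)=d,\qquad\mu_i\xi_i+\nu_i\eta_i=t-\ln\chi_p(x_i,r_i),\quad i=1(1)n,\tag{3.1}$$

with the coefficients (2.2) for $s=p$. By Lemma 2.2 this system has a unique solution.

LEMMA 3.1. *There is a constant $C_1\ge2$ such that, with $\varepsilon:=1/(2C_1n)$, the following hold.*

(i) *If $y>0$ is feasible and $|\ln\chi_p(x_i,r_i)-t|\le\kappa\le1$ for all $i$, then $\operatorname{dist}(y,t)\le C_1n\kappa$.*

(ii) *If $\operatorname{dist}(y,t)\le\varepsilon$, a Newton step gives a positive feasible point and at least halves the distance.*

*Proof.* (i) Move the vector $g$ of Lemma 2.3(i) along the segment from $t\mathbf 1$ to its value at $y$. The ratios $v_i/v_j$ stay below $e^2$, so (2.5) bounds the derivative of $\ln y$ by $O(n\kappa)$.

(ii) Let $\kappa=\operatorname{dist}(y,t)\le1/4$. The vector $\zeta^\circ=y(t)/y-\mathbf 1$ satisfies the first equation of (3.1) exactly. It satisfies the others up to $O(\kappa^2)$, by Taylor's formula applied to

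$$\ln(1+\xi)+\ln(1+\eta)+(p-2)\ln\Big(1+\frac{x\xi+r\eta}{x+r}\Big).$$

So $\zeta-\zeta^\circ$ is a relative direction, and (2.5) gives $\|\zeta-\zeta^\circ\|_\infty=O(n\kappa^2)$. The claim follows for $C_1$ large enough. ∎

**3.2. Extrapolating along the path.** Adjoin to $K$ a column $K_0:=-d$, and to $y$ a coordinate $y_0:=1$. A *basis* is a set $B\subset\{1,\dots,2n\}$ of $n$ indices with $K_B$ nonsingular. Its *tableau* at $y>0$ has the entries

$$T_{kl}:=(K_B^{-1}K_l)_k\;y_l/y_k,\qquad k\in B,\quad l=0(1)2n.$$

If $y$ is feasible, every row of $T$ sums to zero.

A basis with $|T_{kl}|\le2$ for all $l\ge1$ can be found in $O(n^3\log n)$ operations, as follows. Apply Gaussian elimination to the matrix with columns $y_lK_l$, $l\geq1$, pivoting in each row on an entry of largest modulus. By Hadamard's inequality, the resulting basis has a determinant within a factor $n^{n/2}$ of the largest possible modulus. Then pivot on entries with $|T_{kl}|>2$, $l\ge1$, as long as there are any. Each such pivot doubles the determinant at least, so there are $O(n\log n)$ of them. For feasible $y$, all entries of the final tableau, including those of column 0, have modulus at most $4n$.

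We *monitor* two kinds of quantities: all the $|T_{kl}|$, and for each pair the ratio $y_l/y_k$ of its smaller to its larger member (ties are broken arbitrarily). Each is a constant multiple of some $y_l/y_k$, and we say that it *joins* $k$ and $l$.

Let $\delta:=c_2/n^3$, with a sufficiently small constant $c_2>0$. The *slope system*, in the unknowns $\alpha_0,\dots,\alpha_{2n}$, is

$$\begin{aligned}&\alpha_0=0,\\&\alpha_k=\alpha_l&&\text{if a monitored quantity}\ge\delta\text{ joins }k\text{ and }l,\\&(p-1)\alpha_k+\alpha_l=1&&\text{if }y_k\text{ is the larger and }y_l\text{ the smaller member of a pair.}\end{aligned}\tag{3.2}$$

Given a solution, let $\hat y_k(\tau):=y_ke^{\alpha_k\tau}$. Passing from $y$ to $\hat y(\tau)$ multiplies a quantity joining $k$ and $l$ by $e^{(\alpha_l-\alpha_k)\tau}$. Call $\tau$ *admissible* iff all monitored quantities with $\alpha_k\ne\alpha_l$ remain at most $\delta$. The admissible values form a closed interval around 0, which is computable in $O(n^2)$ operations.

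LEMMA 3.2. *Let $y$ be feasible and $\operatorname{dist}(y,t)\le\delta$. Then* (3.2) *has at most one solution. If it has one, then $\operatorname{dist}(\hat y(\tau),t+\tau)\le\varepsilon/2$ for every admissible $\tau$.*

*Proof.* Let $a$ be the difference of two solutions. For $k\in B$,

$$\sum_lT_{kl}a_l=\sum_lT_{kl}(a_l-a_k)=O(n\delta\|a\|_\infty).$$

Subtracting these amounts from the coordinates in $B$ turns $(a_1,\dots,a_{2n})$ into a relative direction. Apply (2.5) to it, with coefficients $p-1$ and 1 in each pair. The corresponding $f$ is $O(n\delta\|a\|_\infty)$, so $\|a\|_\infty=O(n^2\delta)\|a\|_\infty$. Hence $a=0$.

Now let $\tau$ be admissible. Define $y'$ by keeping the coordinates of $\hat y(\tau)$ outside $B$ and solving (2.1) for the others. For $k\in B$,

$$y_k'/\hat y_k(\tau)=1-\sum_{l\notin B}T_{kl}\big(e^{(\alpha_l-\alpha_k)\tau}-1\big)=1+O(n\delta).$$

Consider the change of $\ln\chi_p$ from $y$ to $\hat y(\tau)$. If the slopes of a pair are equal, both are $1/p$, and the change is exactly $\tau$. Otherwise the members $m<M$ of the pair satisfy $m/M\le\delta$ at both points. Since $\chi_p=mM^{p-1}(1+m/M)^{p-2}$, the change is then $\tau+O(\delta)$.

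So $y'$ is positive and feasible, with $\ln\chi_p(x_i',r_i')=t+\tau+O(n\delta)$. By Lemma 3.1(i), $\operatorname{dist}(\hat y(\tau),t+\tau)=O(n^2\delta)\le\varepsilon/2$. ∎

The algorithm has two phases. The first follows an artificial path upward until its right-hand side is negligible. The second follows the true path downward.

**Extrapolated path algorithm (EPA).** Start Phase I with $y=\mathbf 1$, $t=\ln\chi_p(1,1)$, and the right-hand side $d$ for which this $y$ satisfies (2.1). In either phase, repeat the following steps.

1. Perform $\lceil\log_2(\varepsilon/\delta)\rceil$ Newton steps.
2. Compute a basis and its tableau as above. If this is Phase I and all $|T_{k0}|<\delta$, choose $\lambda\ge1$ with $|(K_B^{-1}2b)_k|\le\lambda\delta y_k$ for all $k\in B$. Then set $y:=\lambda y$, $t:=t+p\ln\lambda$, $d:=2b$ (keeping $y_0=1$), and start Phase II at step 1.
3. If (3.2) is solvable, let $\tau$ be the upper end of the admissible interval in Phase I, and its lower end in Phase II. If $\tau$ is infinite, stop. Otherwise set $y:=\hat y(\tau)$ and $t:=t+\tau$.
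4. Increase $t$ by $\varepsilon/(2C_1n)$ in Phase I. Decrease it by the same amount in Phase II.

After stopping, solve $(I-D\Sigma)z=b$, where $\Sigma$ is diagonal, with $\Sigma_{jj}=1$ if $\alpha_{n+j}>0$ and $\Sigma_{jj}=-1$ otherwise.

LEMMA 3.3. *Step* 1 *is always entered with $\operatorname{dist}(y,t)\le\varepsilon$. EPA can stop only in Phase* II, *and it then returns $z^*$.*

*Proof.* Initially the distance is 0. Step 1 produces a feasible point at distance at most $\delta$. After step 3 the distance is at most $\varepsilon/2$, and step 4 adds at most $\varepsilon/2$, by Lemma 3.1(i). At the change of phase, relative changes of at most $2\delta$ in the coordinates in $B$ make $\lambda y$ feasible for $d=2b$. By Lemma 3.1(i), the distance of $\lambda y$ from the new path is $O(n\delta)\le\varepsilon$.

Suppose that $\tau=+\infty$ in Phase I. On the path, $x+r=|x-r|+2\min\{x,r\}$ and $\min\{x_i,r_i\}=O(e^{t/p})$. So (2.1) gives

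$$(1-\|D\|_p)\,\|x+r\|_p\le\|d\|_p+O(ne^{t/p}).\tag{3.3}$$

By Lemma 3.2, no slope can exceed $1/p$. The last line of (3.2) then forces $\alpha_k=1/p\ne\alpha_0$ for all $k\ge1$. Hence all $|T_{k0}|<\delta$, and the phase would have ended in step 2.

Suppose that $\tau=-\infty$ in Phase II. By Lemmas 3.2 and 2.3(iii), $y_k^*=0$ whenever $\alpha_k>0$. Every pair has a member with positive slope. Therefore $|z^*|=\Sigma z^*$, and $z^*$ solves the final system, which is nonsingular because $\|D\Sigma\|_p<1$. ∎

**3.3. The number of operations.**

THEOREM 3.1. *Suppose that the conclusion of Theorem* 2.2 *holds for every $d$. Then EPA stops after $O(n^7\log n)$ iterations and $O(n^{10}\log^2n)$ operations.*

*Proof.* Fix a phase and one of the intervals $J$ of Theorem 2.2. Put $\ell_k(t)=\alpha_kt+\beta_k$ for $k\ge1$, and $\ell_0=0$, $\alpha_0=0$.

Call $t\in\mathbb R$ *critical* iff there are a vector $y>0$ and a basis $B$ with the following properties:

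- $|\ln y_k-\ell_k(t)|\le E+1$ for all $k$;
- all entries of the tableau have modulus at most $4n$;
- some monitored quantity $\ge\delta$ joins indices with $\alpha_k\ne\alpha_l$.

We claim that the critical values are covered by $O(n)$ intervals of length $O(n^2\log n)$. Let $\gamma$ be the least distance between distinct elements of $\{0,\frac1p,\frac1{p-1},1\}$.

If the quantity is the ratio of a pair, then $|\ell_k(t)-\ell_l(t)|\le2E+2+\ln(1/\delta)$. For each of the $n$ pairs this confines $t$ to one interval of length $O(n\log n)$.

For the tableau entries, consider all $n$-element sets $G\subset\{0,\dots,2n\}$ with $K_G$ nonsingular, and put

$$\ell_G(t):=\ln|\det K_G|+\sum_{k\in G}\ell_k(t),\qquad F(t):=\max_G\ell_G(t).$$

The function $F$ is convex, and its slopes lie in an interval of length $O(n)$. The ratio of $|\det K_G|\prod_{k\in G}y_k$ to the same expression for $B$ is the modulus of a minor of $T$. It is therefore at most $n!(4n)^n$. For the set $B'$ obtained from $B$ by exchanging $k$ for $l$, it equals $|T_{kl}|\ge\delta$. Hence

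$$\ell_B(t),\ \ell_{B'}(t)\ge F(t)-E',\qquad E'=O(n^2\log n).$$

The slopes of $\ell_B$ and $\ell_{B'}$ differ by at least $\gamma$. With $\tau_0=4E'/\gamma$, it follows that

$$F(t+\tau_0)+F(t-\tau_0)-2F(t)\ge\gamma\tau_0-2E'=\gamma\tau_0/2 .$$

So the slope of $F$ increases by at least $\gamma/2$ within $(t-\tau_0,t+\tau_0)$. There can be only $O(n)$ such values $t$ at mutual distances at least $2\tau_0$. A maximal family of them yields the required cover, and the claim is proved.

Removing the covering intervals from $J$ leaves $O(n)$ intervals. Suppose that an iteration reaches step 3 with $t$ in one of them, say $Q$. Since $t$ is not critical, every monitored quantity with $\alpha_k\neq\alpha_l$ is below $\delta$. In particular, a pair with unequal slopes has the same larger member at $y$ as at $y(t)$. Thus the slopes of Theorem 2.2 solve (3.2), and by Lemma 3.2 they are the slopes that EPA finds.

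If $\tau$ is infinite, the algorithm stops. If it is finite, then $\hat y(\tau)$ and the same basis show that $t+\tau$ is critical, so $t+\tau$ lies beyond $Q$. As $t$ moves in one direction during a phase, at most one iteration starts in $Q$.

Every completed iteration moves $t$ by at least a constant times $n^{-2}$. So $O(n^5\log n)$ iterations start in the covering intervals. Summing over the $O(n^2)$ intervals $J$ and the two phases gives $O(n^7\log n)$ iterations. Each costs $O(n^3\log n)$ operations. ∎

THEOREM 3.2. *Fix $p\in[1,\infty]$, $p\ne2$. For every $D$ with $\|D\|_p<1$ and every $b$, the equation $z=D|z|+b$ can be solved exactly in $O(n^{10}\log^2n)$ operations, with a constant depending only on $p$. The same holds for LCP* (1.1) *if a scaling is given whose Cayley transform has $\ell_p$-norm less than* 1.

*Proof.* For $1<p<\infty$, combine Lemma 2.1, Theorem 2.2, Lemma 3.3, and Theorem 3.1.

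For $p\in\{1,\infty\}$, the matrix $|D|=(|d_{ij}|)$ has spectral radius less than 1. Compute the positive vectors $a=(I-|D|)^{-1}\mathbf 1$ and $g=(I-|D|^T)^{-1}\mathbf 1$. Since $|D|a<a$ and $|D|^Tg<g$, Jensen's inequality gives, for $z\ne0$,

$$\sum_ig_ia_i\Big|\frac{(Dz)_i}{a_i}\Big|^3\le\sum_{i,j}g_i|d_{ij}|a_j\Big|\frac{z_j}{a_j}\Big|^3<\sum_jg_ja_j\Big|\frac{z_j}{a_j}\Big|^3.$$

So $\|VDV^{-1}\|_3<1$ for $V=\operatorname{diag}((g_i/a_i^2)^{1/3})$. Passing to the unknown $Vz$ reduces the problem to $p=3$. ∎

THEOREM 3.3. *Let $A$ be real positive definite. Suppose that some scaled Cayley transform of $A$ has $\ell_{\tilde p}$-norm at most* 1, *where $1<\tilde p<\infty$ and $\tilde p\ne2$. Then EPA with $p=2$, applied to the unscaled problem, solves* (1.1) *in $O(n^{10}\log^2n)$ operations, with a constant depending only on $\tilde p$.*

*Proof.* The Cayley transform of a real positive definite matrix has Euclidean norm less than 1, because $\|z+Az\|_2^2-\|z-Az\|_2^2=4z^TAz$.

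Let $\Omega_1A\Omega_2$ be the scaling in the hypothesis, and put $\Gamma=(\Omega_1\Omega_2)^{1/2}$. The matrix $\Gamma A\Gamma$ is real positive definite and diagonally similar to $\Omega_1A\Omega_2$. So its Cayley transform satisfies (H) with $p=2$.

Since $\chi_2(x,r)=xr$, the substitution $(x,r)\mapsto(\Gamma^{-1}x,\Gamma r)$ maps each path for $A$ to a path for $\Gamma A\Gamma$. This changes only the constants $\beta_k$ in (2.11). For $p=2$ the equation $\alpha_k+\alpha_l=1$ does not depend on which member of a pair is larger. Hence the conclusion of Theorem 2.2 holds for $A$, and Theorem 3.1 applies. ∎

THEOREM 3.4. *Fix $1<p<\infty$, $p\neq2$. If $A$ is strictly $\ell_p$-accretive, then* (1.1) *can be solved exactly in $O(n^{10}\log^2n)$ operations, with a constant depending only on $p$.*

*Proof.* Use $K=[A,\,-I]$, the right-hand side $-q$ in place of $2b$, and

$$\chi_s(x,r):=x^{s-1}r,\qquad h_i:=\ln(u_ix_i).$$

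Let $x_i$ always play the role of the larger member of its pair, and monitor only tableau entries. Then (2.2) holds with $\mu=s-1$ and $\nu=1$. The two relations (2.3) hold exactly, for $x$ and $r$ respectively, with $x$ in place of $x+r$. The final splitting in the proof of Theorem 2.2 is unnecessary, and in Lemma 3.2 the change of $\ln\chi_p$ is exactly $\tau$. It remains to supply the facts that were derived from contractivity.

By (1.3), the $\omega$-derivative of $\|z+\omega Az\|_p^p-\|z-\omega Az\|_p^p$ is positive at $\omega=0$ for every unit vector $z$. By continuity and compactness, the Cayley transform $D$ of $\omega A$ satisfies $\|D\|_p<1$ for some $\omega>0$. Feasibility is equivalent to $x-\omega r=D(x+\omega r)+\text{const}$. With $\omega r$ in place of $r$, this gives the existence and uniqueness of $y^*$, the fixed point in Lemma 2.3(i), and the growth bound (3.3). These facts are only used qualitatively, so the size of $\omega$ is irrelevant.

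Lemma 2.1, applied to $D$, gives $w>0$ with $\sum w_iz_i(Az)_i\ge0$ for all $z$. Together with (1.3), this shows that $e^{-\tau A}$, $\tau\ge0$, is nonexpansive in the $\ell_p$-norm and in the $w$-weighted Euclidean norm. Interpolating as in section 2.1 and differentiating at $\tau=0$, we obtain

$$\sum u_i^{s-p}\operatorname{sgn}(z_i)|z_i|^{s-1}(Az)_i\ge0\qquad\forall\,s\in S.$$

This is (2.4) for the new $\chi_s$, with $C=1$.

The remaining arguments apply unchanged, and EPA identifies a zero member of every pair of $y^*$. The resulting linear system for $y^*$ is equivalent to one with matrix $I-D\Sigma$, so it is nonsingular. ∎

## 4. Examples.

*Example* 1 ($H_+$-matrices). Let $A$ have positive diagonal, and let its comparison matrix $\langle A\rangle$ be a nonsingular M-matrix. Scale the columns by $\langle A\rangle^{-1}\mathbf 1$, and then scale the rows to unit diagonal. The result is strictly diagonally dominant, and $\|D\|_\infty<1$ by [11, Lemma 2.1]. So Theorem 3.2 includes the class treated in [11], although the method of [16] is much faster there.

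*Example* 2 (Laplacians with negative weights). Let $L_+$ and $L_-$ be Laplacians of undirected graphs with arbitrary nonnegative weights, such that $\frac23L_+-L_-$ is positive semidefinite. Let $N$ have positive diagonal and be strictly diagonally dominant by rows and by columns. We show that

$$A=L_+-L_-+N$$

is strictly $\ell_4$-accretive.

For real $a\ne a'$, consider the quotient of $(a-a')(a^3-a'^3)$ by $(a|a|-a'|a'|)^2$. If $aa'\ge0$, it equals $1-aa'/(a+a')^2$. Otherwise it equals $1+m-2m^2$, with $m=|aa'|/(a^2+a'^2)\le\frac12$. In both cases it lies in $[\frac34,\frac98]$. With $v=z|z|$, it follows that

$$\sum z_i^3\big((L_+-L_-)z\big)_i\ge\tfrac34v^TL_+v-\tfrac98v^TL_-v\ge0.$$

The contribution of $N$ is positive, since $|z_i|^3|z_j|\le\frac34z_i^4+\frac14z_j^4$. So Theorem 3.4 applies, however widely the weights vary.

A simple instance is the periodic fourth-order difference matrix with stencil $(1,-16,30+\epsilon,-16,1)$, where $n\ge5$ and $0<\epsilon<4$. Here even $\frac14L_+-L_-$ is positive semidefinite. The matrix is not an H-matrix, because its comparison matrix has negative row sums.

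Nor can scaling keep $c$ away from 1. If the Cayley transform of $\Omega_1A\Omega_2$ has norm $c<1$, the eigenvalues of $\Omega_1A\Omega_2$ have modulus at least $\frac{1-c}{1+c}$, and its diagonal entries are at most $\frac{1+c}{1-c}$. Hence

$$\det A\Big/\prod a_{ii}\ge\Big(\frac{1-c}{1+c}\Big)^{2n},$$

and the left side tends to 0 with $\epsilon$.

*Example* 3 (the Euclidean norm). Let $V$ have affinely independent columns, and take $A=V^TV+\mathbf 1\mathbf 1^T$ and $q=-\mathbf 1$. Then $\|D\|_2<1$. The solution $x\neq0$ of (1.1) minimizes $\|Vx\|_2^2+(\mathbf 1^Tx-1)^2$ over $x\ge0$. So $Vx/\mathbf 1^Tx$ is the point of least norm in the simplex spanned by the columns of $V$. De Loera, Haddock, and Rademacher [8] showed that linear programming with rational data reduces to this problem in strongly polynomial time. Theorem 3.2 for $p=2$ would therefore give a strongly polynomial method, in the same model, for linear programming.

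*Example* 4 (a mixed norm). Consider a turn-based stochastic game with two actions per state. Let it have nonnegative reward vectors $g,g'$, transition matrices $Q,Q'$, and discount factor $\beta\in(0,1)$. Let $\Sigma$ be diagonal, with entry $1$ at the states of the maximizer and $-1$ at those of the minimizer. The value vector $v\ge0$ gives a solution of

$$v=|a|+\Sigma|a'|,\qquad 2a=g+g'+\beta(Q+Q')|v|,\qquad 2a'=g-g'+\beta(Q-Q')|v|.$$

This system has the form $z=D|z|+b$, and $\|D\|\le\sqrt\beta$ in the absolute norm

$$\max\big\{\sqrt\beta\,\|v\|_\infty,\ \max_i(|a_i|+|a_i'|)\big\}.$$

An extension of Theorem 3.2 to such polyhedral norms would thus solve discounted stochastic games.

## 5. Concluding remarks.

We close with four points on the scope of the results.

(i) The exponent 10 comes from crude estimates. The results concern worst-case complexity, and we have not tested EPA numerically.

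(ii) The operation counts refer to the real number model with $\exp$ and $\ln$. No integer parts of the data are taken. We have not analyzed the bit lengths of intermediate numbers, so strong polynomiality in the Turing model is not claimed.

(iii) EPA does not test its hypothesis. Theorem 3.2 needs $p$ and the scaling as input, and Theorem 3.4 needs $p$. Theorem 3.3 dispenses with both for real positive definite matrices. We do not know whether this is possible in general.

(iv) The assumption $p\ne2$ enters at one place only. It makes the exponent supplied by Lemma 2.1 different from the given one, which produces the decay in (2.7). The constants obtained grow without bound as $p\to2$.

## REFERENCES

[1] I. Adler, R. W. Cottle, and J.-S. Pang, *Some LCPs solvable in strongly polynomial time with Lemke's algorithm*, Math. Program., 160 (2016), pp. 477–493.

[2] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

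[3] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh, *Interior point methods are not worse than simplex*, in Proc. 63rd IEEE FOCS, 2022.

[4] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*, Springer, Berlin, 1976.

[5] C. Chen and Y. Xia, *Linear flip complexity of the Gauss–Southwell rule for absolute value equations*, arXiv:2609.12763, 2026.

[6] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, New York, 1992.

[7] D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh, *A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column*, in Proc. 56th ACM STOC, 2024.

[8] J. A. De Loera, J. Haddock, and L. Rademacher, *The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential*, SIAM J. Comput., 49 (2020), pp. 138–169.

[9] M. E.-Nagy and L. A. Végh, *Handicap reduction for linear complementarity problems*, arXiv:2605.10701, 2026.

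[10] A. Griewank, J.-U. Bernt, M. Radons, and T. Streubel, *Solving piecewise linear systems in abs-normal form*, Linear Algebra Appl., 471 (2015), pp. 500–530.

[11] A. Hadjidimos, M. Lapidakis, and M. Tzoumas, *On iterative solution for linear complementarity problem with an $H_+$-matrix*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 97–110.

[12] W. B. Johnson and L. Jones, *Every $L_p$ operator is an $L_2$ operator*, Proc. Amer. Math. Soc., 72 (1978), pp. 309–312.

[13] N. W. Kappel and L. T. Watson, *Iterative algorithms for the linear complementarity problems*, Int. J. Comput. Math., 19 (1986), pp. 273–297.

[14] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Springer, Berlin, 1991.

[15] H. Ma, L. A. Végh, and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.

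[16] J.-S. Pang and R. Chandrasekaran, *Linear complementarity problems solvable by a polynomially bounded pivoting algorithm*, Math. Programming Stud., 25 (1985), pp. 13–27.

[17] M. Radons, *Direct solution of piecewise linear systems*, Theoret. Comput. Sci., 626 (2016), pp. 97–109.

[18] S. Smale, *Mathematical problems for the next century*, Math. Intelligencer, 20 (1998), pp. 7–15.

[19] É. Tardos, *A strongly polynomial algorithm to solve combinatorial linear programs*, Oper. Res., 34 (1986), pp. 250–256.

[20] W. M. G. van Bokhoven, *Piecewise Linear Modelling and Analysis*, Ph.D. thesis, Eindhoven, 1981.

[21] S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Programming, 74 (1996), pp. 79–120.
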